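\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vq}{{\bm q}}
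\newcommand{\vm}{{\bm m}}
\newcommand{\vmu}{{\bm\mu}}
\newcommand{\vxi}{{\bm\xi}}
\newcommand{\mA}{{\bm A}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mK}{{\bm K}}
\newcommand{\mM}{{\bm M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\DRO}{DRO}
\DeclarePairedDelimiter\norm{\|}{\|}
\DeclarePairedDelimiter\abs{|}{|}

\title{Reweight Once: A Short Proof for\\ Distributionally Robust Optimization with Contaminated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Diakonikolas and Diakonikolas showed that Wasserstein-1 distributionally robust optimization of a convex Lipschitz generalized linear model can be solved efficiently to error $O(\sqrt\eps)$ when an $\eps$-fraction of the training data is adversarial. Their proof analyzes a new primal-dual method that calls a robust mean estimator in every iteration. We give a short proof that needs neither robust mean estimation nor an analysis of iterates. The algorithm reweights the sample once, looking only at the covariates, and then minimizes the weighted loss with an added norm penalty. The only outside results in the error analysis are symmetrization, contraction, and the size of a net of the sphere. The proof also removes a boundedness assumption on the covariates and reduces the sample size to $(d+\log_2(2/\tau))/\eps$, where $\tau$ is the failure probability.
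\end{abstract}

\section{Introduction}

Distributionally Robust Optimization (DRO) looks for a model that performs well on every distribution near a reference distribution $\sP_0$. This protects against shifts at test time, but it presumes that the training data really come from $\sP_0$. Li, Diakonikolas and Diakonikolas~\cite{LDD25} removed that presumption by allowing the training data to be corrupted in the following standard sense.

\begin{definition}[Strong Contamination Model]\label{def:corruption}
Let $0<\eps<1/2$, and let $\vxi_i=(\vx_i,y_i)$, $i=1,\dots,N$, be independent draws from $\sP_0$. A sequence $\vxi_i^c=(\vx_i^c,y_i^c)$ is an \emph{$\eps$-corrupted sample} if $\vxi_i^c\ne\vxi_i$ for at most $\eps N$ indices. It may depend arbitrarily on the clean draws.
\end{definition}

Fix $r\in[1,\infty]$ and $\rho\ge0$. Let $W_1$ be the Wasserstein-1 distance in which moving $(\vx,y)$ to $(\vx',y')$ costs $\norm{\vx-\vx'}_r$ if $y=y'$ and $+\infty$ otherwise. For a loss of the form $\ell_y(\vw\cdot\vx)$, the task is to solve
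\begin{equation}\label{eq:dro}
\min_{\vw\in\R^d}\DRO(\vw),\qquad
\DRO(\vw):=\sup_{\sQ:\,W_1(\sP_0,\sQ)\le\rho}\E_{(\vx,y)\sim\sQ}[\ell_y(\vw\cdot\vx)],
\end{equation}
from an $\eps$-corrupted sample. The algorithm of~\cite{LDD25} deals with the outliers afresh at each step of the optimization, and much of its analysis concerns the interaction between the two. This suggests a question:
\begin{center}
\em Can the outliers be dealt with once, before the optimization starts?
\end{center}
They can, and this gives a short proof of the main theorem of~\cite{LDD25}.

\begin{theorem}[Main Theorem, informal; see Corollary~\ref{cor:main}]\label{thm:informal}
Let the losses $\ell_y$ be convex with Lipschitz modulus $\zeta$, and let the covariates have second moment at most $\sigma^2$ in every direction. From an $\eps$-corrupted sample of size $N=O((d+\log(1/\tau))/\eps)$, an efficient algorithm solves~\eqref{eq:dro} to error $O(\norm{\vw^*}_2\,\sigma\zeta\sqrt\eps)$ with probability at least $1-\tau$. Here $\vw^*$ is any optimal solution.
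\end{theorem}

The error is that of \cite[Theorem 1.2]{LDD25}, which those authors show to be optimal. Their formal statement \cite[Corollary 4.5]{LDD25} also assumes $\norm{\vx}_2=O(\sigma\sqrt d)$, and it uses $O(W^2d\log(d/\tau)/\eps)$ samples to compete with vectors of norm at most $W$. Our proof needs neither this assumption nor the extra factors.

\subsection{Technical Overview}

The proof in~\cite{LDD25} imports the stability theory of robust mean estimation and builds an inexact gradient oracle from it. It then proves convergence of a modified primal-dual method, couples the actual run to an idealized run, bounds the iterates, and applies a uniform convergence theorem. A separate search tunes the step size to $\norm{\vw^*}_2$. We replace this with three short steps.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Trim.} After deleting about $d$ clean points, the rest have second moment at most $4\sigma^2$ in every direction. A determinant potential proves this (Lemma~\ref{lem:trim}). The corrupted sample can therefore be reweighted to have bounded second moments, losing only $O(\eps)$ of its mass.
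\item \emph{Clip.} For $\norm{\vw}_2\le R$, clip the centered loss $\ell_y(\vw\cdot\vx)-\ell_y(0)$ at $\pm\zeta\sigma R/\sqrt\eps$. Under any measure with bounded second moments, this moves the mean by $O(\zeta\sigma R\sqrt\eps)$. After clipping, changing $O(\eps)$ of the mass has an effect of the same order. So \emph{any} reweighting as in~(i) approximates the population loss on the whole ball (Proposition~\ref{prop:approx}).
\item \emph{Penalize.} A penalty of order $\zeta\sigma\sqrt\eps\,\norm{\vw}_2$ keeps the output in a ball of radius $O(\norm{\vw^*}_2)$ (Theorem~\ref{thm:main}). The radius and the clipping appear only in the analysis.
\end{enumerate}

Each step has precedents. Cleaning the covariates before fitting a convex loss is the approach of~\cite{ABL17,PJL20}. Step~(i) is a barrier argument in the manner of~\cite{BSS12,CSV17}, step~(ii) follows the analysis of trimmed means~\cite{LM21,OR23}, and step~(iii) uses ideas from~\cite{vdG08,LKB+25}. Section~\ref{sec:related} gives details.

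\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, use $\preceq$ for the positive semidefinite order, and define $s$ by $1/r+1/s=1$. Throughout, $\beta_1,\beta_2,\dots$ are independent uniform signs, independent of the sample. We use three textbook facts. In the first two, $\Phi:\R_+\to\R_+$ is convex and increasing.

\begin{fact}[Symmetrization {\cite[Lemma 6.3]{LT91}}]\label{fact:sym}
Let $\vxi_1,\dots,\vxi_N$ be i.i.d., and let $f_\vw$ be uniformly bounded measurable functions, pointwise continuous in a parameter $\vw$ that ranges over a ball in $\R^d$. Then
\[
\E\,\Phi\Big(\sup_\vw\abs[\Big]{\sum_i\big(f_\vw(\vxi_i)-\E f_\vw\big)}\Big)\le
\E\,\Phi\Big(2\sup_\vw\abs[\Big]{\sum_i\beta_if_\vw(\vxi_i)}\Big).
\]
\end{fact}

\begin{fact}[Contraction {\cite[Theorem 4.12]{LT91}}]\label{fact:con}
If $T\subset\R^n$ is bounded and each $h_i:\R\to\R$ is $1$-Lipschitz with $h_i(0)=0$, then
\[
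\E\,\Phi\Big(\frac12\sup_{\vz\in T}\abs[\Big]{\sum_i\beta_ih_i(z_i)}\Big)\le
\E\,\Phi\Big(\sup_{\vz\in T}\abs[\Big]{\sum_i\beta_iz_i}\Big).
\]
\end{fact}

\begin{fact}[Nets {\cite[Corollary 4.2.13]{Ver18}}]\label{fact:net}
The unit sphere of $\R^d$ has a $\frac12$-net $\mathcal N$ of size at most $5^d$. Consequently $\norm{\vv}_2\le2\max_{\vu\in\mathcal N}\vu\cdot\vv$ for all $\vv\in\R^d$.
\end{fact}

\section{From Contaminated Samples to the DRO Objective}

We work under the following assumption, with $\zeta,\sigma>0$.

\begin{assumption}\label{assump}
For every label $y$, the function $\ell_y:\R\to\R$ is convex and $\zeta$-Lipschitz. Under $\sP_0$ we have $\E[\vx\vx^\top]\preceq\sigma^2\mI$, and $\E\abs{\ell_y(0)}<\infty$ so that the objective is finite.
\end{assumption}

This covers the setting of~\cite{LDD25}. There $\vx=(1,\tilde\vx)$, where $\tilde\vx$ is centered with covariance $\tilde{\bm\Sigma}\preceq\sigma^2\mI$ and $\sigma\ge1$ (see Assumption~3.8 and Appendix~B.4 of that paper). Hence $\E[\vx\vx^\top]=\operatorname{diag}(1,\tilde{\bm\Sigma})\preceq\sigma^2\mI$. Our Appendix~\ref{app:mean} treats the extension to an unknown mean.

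Define the centered population loss
\[
L(\vw):=\E_{\sP_0}[\ell_y(\vw\cdot\vx)-\ell_y(0)].
\]
Centering does not affect minimizers, and it bounds the integrand by $\zeta\abs{\vw\cdot\vx}$ whatever the label is.

\subsection{DRO as Regularization}

As in \cite[Section 3.3]{LDD25}, we use the reformulation from~\cite{SKM19}, in which $\zeta$ is the exact Lipschitz modulus. By this we mean that no smaller Lipschitz constant is valid for $\sP_0$-almost every label. We include the proof for completeness.

\begin{fact}\label{fact:dro}
If $\zeta$ is the Lipschitz modulus, then $\DRO(\vw)=\E_{\sP_0}[\ell_y(0)]+L(\vw)+\rho\zeta\norm{\vw}_s$.
\end{fact}

\begin{proof}
Moving $\vx$ to $\vx'$ raises the loss by at most $\zeta\norm{\vw}_s\norm{\vx-\vx'}_r$, which gives ``$\le$''. For the converse, let $\zeta'<\zeta$. A convex function has its extreme slopes at infinity. So there are a sign $b$ and a set $Y$ of labels, of probability $p>0$, such that $\lim_{t\to\infty}\ell_y(bt)/t\ge\zeta'$ on $Y$. Choose $\vv$ with $\norm{\vv}_r=1$ and $\vw\cdot\vv=b\norm{\vw}_s$. For large $t$, shift each point with label in $Y$ by $t\vv$ with probability $\rho/(pt)$. This costs $\rho$. By bounded convergence, the gain in expected loss has limit at least $\rho\zeta'\norm{\vw}_s$ as $t\to\infty$.
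\end{proof}

\subsection{Trimming the Clean Sample}

With heavy tails, even the clean sample can have large second moments. The next lemma shows that only about $d$ points are responsible.

\begin{lemma}\label{lem:trim}
Let $\vx_1,\dots,\vx_N\in\R^d$ be independent with $\E[\vx_i\vx_i^\top]\preceq\sigma^2\mI$. There is a set $G\subseteq[N]$, depending on these vectors, such that
\[
\sum_{i\in G}\vx_i\vx_i^\top\preceq4\sigma^2N\mI\quad\text{always},
\qquad\text{and}\qquad \E\,2^{N-|G|}\le2^d.
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and start from $\mM_0=2N\mI$. For $i=1,\dots,N$, let
\[
\mA_i=\mM_{i-1}+2\mI,\qquad t_i=\vx_i^\top\mA_i^{-1}\vx_i.
\]
If $t_i\le\frac12$, put $i$ in $G$ and set $\mM_i=\mA_i-\vx_i\vx_i^\top$. In this case $\mM_i\succeq\mA_i/2$ and $\det\mM_i=(1-t_i)\det\mA_i$. Otherwise discard $i$ and set $\mM_i=\mA_i$. Every $\mM_i$ is thus positive definite.

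Let $k_i$ count the discarded indices in $[i]$, and let $\Psi_i=2^{k_i}/\det\mM_i$. In both cases,
\[
\frac{\Psi_i}{\Psi_{i-1}}=\frac{\det(\mI-2\mA_i^{-1})}{1-\min\{t_i,\frac12\}}
\le e^{-2\tr\mA_i^{-1}}(1+2t_i).
\]
Given $\vx_1,\dots,\vx_{i-1}$, the matrix $\mA_i$ is fixed and $t_i$ has mean at most $\tr\mA_i^{-1}$, so the right side has mean at most $1$. Therefore $\E\Psi_N\le\Psi_0=(2N)^{-d}$.

Finally, $0\prec\mM_N=4N\mI-\sum_{i\in G}\vx_i\vx_i^\top\preceq4N\mI$. This gives the first claim, and also $\E\,2^{k_N}\le(4N)^d\,\E\Psi_N\le2^d$.
\end{proof}

\subsection{The Reweighted Loss}

Given the corrupted sample, call $\vq\in[0,1]^N$ \emph{admissible} if
\begin{equation}\label{eq:weights}
\sum_{i=1}^Nq_i\ge(1-3\eps)N\qquad\text{and}\qquad
\sum_{i=1}^Nq_i\,\vx_i^c(\vx_i^c)^\top\preceq4\sigma^2N\mI.
\end{equation}
Set
\[
\widehat L_\vq(\vw):=\frac1N\sum_{i=1}^Nq_i\big(\ell_{y_i^c}(\vw\cdot\vx_i^c)-\ell_{y_i^c}(0)\big),
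\qquad \Delta:=50\,\zeta\sigma\sqrt\eps.
\]

\begin{proposition}\label{prop:approx}
Suppose Assumption~\ref{assump} holds, $0<\tau<1$, and $\eps N\ge d+\log_2(2/\tau)$. Fix $R>0$. With probability at least $1-\tau$ over the clean sample, every $\eps$-corrupted sample has admissible weights, and every admissible $\vq$ satisfies
\begin{equation}\label{eq:approx}
\abs{\widehat L_\vq(\vw)-L(\vw)}\le\Delta R\qquad\text{for all }\norm{\vw}_2\le R.
\end{equation}
\end{proposition}

\begin{proof}
Take $G$ from Lemma~\ref{lem:trim} and let $k=N-|G|$. By Markov's inequality, $\Pr[k>\eps N]\le2^{d-\eps N}\le\tau/2$. If $k\le\eps N$, the indicator vector of the uncorrupted indices in $G$ is admissible, with total weight at least $(1-2\eps)N$.

For $\norm{\vw}_2\le R$, define the rescaled loss and its clipped version by
\[
g_\vw(\vx,y)=\frac{\sqrt\eps}{\zeta\sigma R}\big(\ell_y(\vw\cdot\vx)-\ell_y(0)\big),
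\qquad f_\vw=\max\{-1,\min\{1,g_\vw\}\},
\]
and let $Z=\sup_{\norm{\vw}_2\le R}\abs{\sum_i(f_\vw(\vxi_i)-\E f_\vw)}$. Note that $\abs{g_\vw-f_\vw}\le g_\vw^2\le\eps(\vw\cdot\vx)^2/(\sigma R)^2$. Writing $a\approx_\delta b$ for $\abs{a-b}\le\delta$, we have, for every admissible $\vq$,
\begin{equation}\label{eq:chain}
\E g_\vw\;\approx_{\eps}\;\E f_\vw
\;\approx_{Z/N}\;\frac1N\sum_if_\vw(\vxi_i)
\;\approx_{5\eps}\;\frac1N\sum_iq_if_\vw(\vxi_i^c)
\;\approx_{4\eps}\;\frac1N\sum_iq_ig_\vw(\vxi_i^c).
\end{equation}
The first and last steps use the second-moment bounds in Assumption~\ref{assump} and~\eqref{eq:weights}. The third uses $\abs{f_\vw}\le1$: the replaced points cost $2\eps$ and the missing weight costs $3\eps$. Multiplying~\eqref{eq:chain} by $\zeta\sigma R/\sqrt\eps$ gives~\eqref{eq:approx} whenever $Z\le40\eps N$.

It remains to bound $Z$. The value $f_\vw(\vxi_i)$ is a $1$-Lipschitz function of $\sqrt\eps\,(\vw\cdot\vx_i)/(\sigma R)$ that vanishes at $0$. Apply Fact~\ref{fact:sym}, bound each of the $k$ terms outside $G$ by $1$, and apply Fact~\ref{fact:con} conditionally on the sample. This gives
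\[
\E\,2^{Z/4}\le\E\,2^{\frac12\sup_\vw\abs{\sum_i\beta_if_\vw(\vxi_i)}}
\le\E\big[2^k\,2^{\norm{\vv}_2}\big],
\qquad\text{where }\vv=\frac{\sqrt\eps}{\sigma}\sum_{i\in G}\beta_i\vx_i.
\]
By Fact~\ref{fact:net}, the inequality $\cosh a\le e^{a^2/2}$, and the first claim of Lemma~\ref{lem:trim},
\[
\E_\beta\,2^{\norm{\vv}_2}\le\sum_{\vu\in\mathcal N}\E_\beta\,2^{2\vu\cdot\vv}
\le\sum_{\vu\in\mathcal N}\exp\Big(\frac{2(\ln2)^2\eps}{\sigma^2}\sum_{i\in G}(\vu\cdot\vx_i)^2\Big)
\le5^d\,2^{6\eps N}.
\]
Since $\E\,2^k\le2^d$, we get $\E\,2^{Z/4}\le2^{4d+6\eps N}$. Hence $\Pr[Z>40\eps N]\le2^{4(d-\eps N)}\le\tau/2$.
\end{proof}

\section{Algorithm and Analysis}

Algorithm~\ref{alg} handles any proper closed convex regularizer $\psi:\R^d\to\R\cup\{+\infty\}$. For DRO we take $\psi(\vw)=\rho\zeta\norm{\vw}_s$. When $r=2$, the added penalty simply raises $\rho$ by $O(\sigma\sqrt\eps)$.

\begin{algorithm}[ht]
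\caption{Reweight once, then minimize}\label{alg}
\KwIn{$\eps$, $\sigma$, $\zeta$, a regularizer $\psi$, and an $\eps$-corrupted sample}
Find $\vq\in[0,1]^N$ satisfying~\eqref{eq:weights}\;
\Return a minimizer $\hat\vw$ of $H(\vw):=\widehat L_\vq(\vw)+\psi(\vw)+4\Delta\norm{\vw}_2$\;
\end{algorithm}

The minimization need not be exact. In the next theorem, an exact minimizer corresponds to $\eta=0$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assump} holds, $0<\tau<1$, and $N\ge(d+\log_2(2/\tau))/\eps$. Let $\vw^*$ minimize $F:=L+\psi$, and fix $\eta\ge0$. With probability at least $1-\tau$, Line~1 of Algorithm~\ref{alg} is feasible and every $\hat\vw$ with $H(\hat\vw)\le H(\vw^*)+\eta$ satisfies
\[
F(\hat\vw)-F(\vw^*)\le12\Delta\norm{\vw^*}_2+3\eta.
\]
\end{theorem}

\begin{proof}
Let $R=4\norm{\vw^*}_2+\eta/\Delta$, which does not depend on the sample. We may assume $R>0$, since the case $R=0$ follows by letting $\eta\downarrow0$. Work on the event of Proposition~\ref{prop:approx}.

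Let $\vu$ lie on the segment from $\vw^*$ to $\hat\vw$, with $\norm{\vu}_2\le R$. Convexity gives $H(\vu)\le H(\vw^*)+\eta$. Using~\eqref{eq:approx} at $\vu$ and at $\vw^*$, we obtain
\begin{equation}\label{eq:local}
F(\vu)-F(\vw^*)+4\Delta\norm{\vu}_2\le2\Delta R+4\Delta\norm{\vw^*}_2+\eta=3\Delta R.
\end{equation}
Since $F(\vu)\ge F(\vw^*)$, this forces $\norm{\vu}_2\le3R/4$. The segment starts inside the ball of radius $R$ and cannot meet its boundary, so it stays inside. We may therefore take $\vu=\hat\vw$ in~\eqref{eq:local}, which proves the claim.
\end{proof}

The proof shows that $\{\vw:H(\vw)\le H(\vw^*)\}$ is bounded, so $H$ attains its minimum on the same event. Fact~\ref{fact:dro} now gives the main theorem.

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{assump} holds with Lipschitz modulus $\zeta$, and let $\vw^*$ solve~\eqref{eq:dro}. Run Algorithm~\ref{alg} with $\psi(\vw)=\rho\zeta\norm{\vw}_s$ on an $\eps$-corrupted sample of size $N\ge(d+\log_2(2/\tau))/\eps$. With probability at least $1-\tau$,
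\[
\DRO(\hat\vw)\le\min_{\vw\in\R^d}\DRO(\vw)+600\,\sigma\zeta\sqrt\eps\,\norm{\vw^*}_2.
\]
Solving Line~2 to accuracy $\eta$ adds at most $3\eta$ to the right side.
\end{corollary}

\begin{remark}[Other comparators]
The same bound holds with $\inf_{\norm{\vw}_2\le W}$ in place of the minimum, for every $W$, as in \cite[Corollary 4.5]{LDD25}. To let $\vw^*$ be the optimum over that ball, add the ball's convex indicator function to $\psi$.

Proposition~4.1 of~\cite{LDD25} instead takes $\vw^*$ to minimize the empirical objective on a set $S$ of at least $(1-\eps)N$ clean points with second moments $O(\sigma^2)$. Our argument covers that objective too, after enlarging $\sigma$ by a constant factor. Take $G=S$, and let $\E$ in~\eqref{eq:chain} be the average over $S$. Then $Z\le2\eps N$ holds deterministically for all $R$, so $R$ may depend on the data.
\end{remark}

\subsection{Running Time}

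Both lines of Algorithm~\ref{alg} are ordinary convex programs with explicitly given data, so standard solvers apply unchanged.

For Line~1, maximize $\sum_iq_i$ over $\vq\in[0,1]^N$ subject to the matrix inequality in~\eqref{eq:weights}. This is a packing semidefinite program. On the event of Proposition~\ref{prop:approx} its value is at least $(1-2\eps)N$. Any $(1-\eps)$-approximate solution is then admissible, and one can be found in polynomial time; see~\cite{CDG19} for fast solvers in this setting.

For Line~2, suppose we can evaluate the losses and their subgradients, and we know some bound $W\ge\norm{\vw^*}_2$. The ellipsoid method on the ball of radius $W$ achieves $H(\hat\vw)\le H(\vw^*)+\eta$ in time polynomial in $N$, $d$ and $\log(W\zeta(\sigma+\rho)/\eta)$. The bound $W$ affects neither the error nor the sample size.

The inputs of \cite[Algorithm 1]{LDD25} also suffice. These are the value $\norm{\vw^*}_2$ and the proximal maps of $\psi$ and of the conjugates $\ell_y^*$. Write $H(\vw)=h(\mK\vw)+\psi(\vw)$ with $\mK\vw=\big((\sqrt{q_i/N}\,\vx_i^c\cdot\vw)_{i\in[N]},\,\sigma\vw\big)$. Then $\norm{\mK}_{\mathrm{op}}\le\sqrt5\,\sigma$ by~\eqref{eq:weights}, and $h$ is block separable and $O(\zeta)$-Lipschitz. After $T$ steps, the standard primal-dual method gives $\eta=O(\zeta\sigma\norm{\vw^*}_2/T)$ \cite[Theorem 1]{CP11}. So $O(1/\sqrt\eps)$ steps give the error in Theorem~\ref{thm:informal}. Each step costs $O(Nd)$ operations plus the proximal maps.

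\section{Additional Related Work}\label{sec:related}

\subsection{Robust Stochastic Optimization}

The formulation, the error bound and the matching lower bound are due to~\cite{LDD25}, whose argument is the only earlier proof of the theorem that we know. Robust estimation of gradients inside an optimizer was developed in~\cite{DKK+19,PSBR20}. Gao, Lowy, Zhou and Wright~\cite{GLZW25} use it to obtain near-optimal rates for general convex losses, with error proportional to the diameter of the domain.

The closest algorithms to ours clean the covariates first. Awasthi, Balcan and Long~\cite{ABL17} reweight to bound the variance in every direction and then minimize a weighted hinge loss, as one stage in learning halfspaces. Pensia, Jog and Loh~\cite{PJL20} filter the covariates before running classical regression estimators. They assume a linear model with hypercontractive covariates and bound the parameter error. Packing programs like Line~1 were used for mean estimation by Cheng, Diakonikolas and Ge~\cite{CDG19}.

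\subsection{Trimming, Clipping and Penalization}

Moving a spectral barrier while adding vectors one at a time is the method of Batson, Spielman and Srivastava~\cite{BSS12}. Charikar, Steinhardt and Valiant~\cite{CSV17} used it to extract a subsample with bounded second moments, with a bound that worsens as the deleted fraction shrinks. Diakonikolas, Kane and Pensia~\cite{DKP20} obtain an $O(\sigma^2)$ bound from $O((d\log d+\log(1/\tau))/\eps)$ samples, using minimax duality, matrix Bernstein and Talagrand's inequality. See~\cite{ORT26} for a recent treatment of stability and reweighting. We have not seen the determinant potential of Lemma~\ref{lem:trim} used for this purpose, but we claim no priority for the removal of the logarithm itself.

Clipping a function class so as to control heavy tails and contamination together is the method of Lugosi and Mendelson~\cite{LM21} and of Oliveira and Resende~\cite{OR23}. Lawrence, Kalinsky, Bradfield, Carmon and Hinder~\cite{LKB+25} use a norm penalty to adapt to an unknown $\norm{\vw^*}$ in stochastic convex optimization without contamination. The segment argument in Theorem~\ref{thm:main} is a standard localization device; see van de Geer~\cite{vdG08}.

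\section{Conclusion}

For Lipschitz generalized linear models, one second-moment constraint on the covariates limits the effect of the outliers at every parameter vector. Robustness can therefore be established before, and independently of, the optimization. This gives the optimal $O(\sqrt\eps)$ guarantee for contaminated Wasserstein-1 DRO from two standard convex programs. We have not tried to optimize the constants.

\appendix
\section{Covariates with an Unknown Mean}\label{app:mean}

Appendix~B.4 of~\cite{LDD25} extends the theorem to uncentered covariates through one preliminary robust mean estimate. The same extension works here. Let $\vx=(1,\tilde\vx)$ and $\vw=(w^0,\tilde\vw)$, where $\tilde\vx$ has mean $\vmu$ and covariance at most $\sigma^2\mI$, with $\sigma\ge1$. Suppose we have $\vm$ with $\norm{\vm-\vmu}_2\le(\kappa-1)\sigma$ for a constant $\kappa$. It may be computed from the same sample, for example by \cite[Proposition 1.6]{DKP20} when $\eps$ is below an absolute constant.

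Define the norm $\norm{\vw}_{(\vm)}=\norm{((w^0+\vm\cdot\tilde\vw)/\sigma,\ \tilde\vw)}_2$. This is the Euclidean norm of the model when the covariates are written as $(\sigma,\tilde\vx-\vm)$. It is within a factor $\kappa$ of $\norm{\vw}_{(\vmu)}$. Run Algorithm~\ref{alg} in these coordinates, keeping $\psi$ the same function of $\vw$, with $4\kappa^2\sigma^2$ in place of $4\sigma^2$ in~\eqref{eq:weights} and $\Delta'=\kappa^5\Delta$ in place of $\Delta$.

For the analysis, use the covariates $(\sigma,\tilde\vx-\vmu)$, which satisfy Assumption~\ref{assump}. The indicator vector in the proof of Proposition~\ref{prop:approx} remains feasible, and the last error in~\eqref{eq:chain} becomes $4\kappa^4\eps$. Applying that proof at radius $\kappa R$ gives $\abs{\widehat L_\vq(\vw)-L(\vw)}\le\Delta'R$ whenever $\norm{\vw}_{(\vm)}\le R$. Choose the deterministic radius
\[
R=4\kappa\norm{\vw^*}_{(\vmu)}+\eta/\Delta'\;\ge\;4\norm{\vw^*}_{(\vm)}+\eta/\Delta'.
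\]
The argument for~\eqref{eq:local} is valid in any norm, so the error is at most $3\Delta'R=O(\zeta\sigma\sqrt\eps\,\norm{\vw^*}_{(\vmu)})+3\eta$. Since $\sigma\ge1$, the quantity $\norm{\vw^*}_{(\vmu)}$ is at most the Euclidean norm of the optimal model written for the centered covariates $(1,\tilde\vx-\vmu)$.

\end{document}
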